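\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{asp}[thm]{Assumption}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\dl}{\underline{d}}
\newcommand{\du}{\overline{d}}
\setlist[enumerate]{label=(\roman*),itemsep=1pt}

\begin{document}

\title{Pure Markov Equilibria in Stochastic Switching Games\\ with Diminishing Returns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

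\begin{abstract}
Two players pay to push a finite-valued market regime in opposite directions, while an exogenous Markov process $X$ drives their profits and costs. For a scalar diffusion $X$, Li and Ludkovski showed that a suitable solution of a coupled nonlinear system, if there is one, gives an equilibrium. We prove existence. If profits are monotone in the regime, switching costs are continuous and positive, and both players have diminishing returns to dominance, then there is a pure stationary Markov Nash equilibrium, for any number of regimes and any Hunt process $X$. The proof splits the game into independent wars of attrition, one for each pair of adjacent regimes. For scalar diffusions with single-crossing payoffs the equilibrium is of threshold type and is the monotone limit of alternating best responses. For smooth data, ordered interior thresholds form an equilibrium if and only if they solve decoupled pairs of equations. A three-regime example shows that pure Markov equilibria can fail to exist when just one player lacks diminishing returns.
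\end{abstract}

\section{Introduction}

Firms that compete through capacity, advertising or technology make lumpy investments whose effect a rival can later undo. Each firm must weigh the present cost of moving ahead against the length of time for which it expects to stay ahead. Li and Ludkovski \cite{LL} modeled this as a nonzero-sum \emph{switching game}. The market regime $M$ lives on a finite ladder. Player~1 may pay to raise it and Player~2 may pay to lower it, as often as they wish. An exogenous diffusion $X$ moves the profit rates and the switching costs.

The main result of \cite{LL} is a verification theorem. It assumes that $X$ is one-dimensional and that the gain from each switch has a single-crossing property. With $N+1$ regimes, it states that a solution of $6N$ coupled nonlinear equations, subject to further sign and no-preemption inequalities, yields a Markov Nash equilibrium (MNE) in threshold strategies. Solvability is proved there only for a symmetric game with two regimes. For longer ladders the evidence is numerical. The same is true of the convergence of best-response iteration, and of the surprising finding that thresholds do not move when more regimes are added. A multi-dimensional state is listed as an open direction.

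This paper supplies an existence theorem. Call a pair of adjacent regimes a \emph{rung}. A player who does not hold a rung forgoes a profit increment. Her disadvantage, relative to holding it, ends either when she pays for it or when her rival would have taken it from her anyway. Each rung is therefore a war of attrition. We show that equilibria of these one-shot games assemble into an equilibrium of the repeated game whenever their stopping regions are nested, and that diminishing returns produce nested regions. The basic instance of diminishing returns is a concave profit ladder with regime-independent costs, which covers both baseline case studies of \cite{LL}.

Throughout, profits are monotone in the regime and costs are continuous and positive; Assumption~\ref{asp:standing} also lets costs vanish on suitable sets. The results are as follows.
\begin{itemize}
\item Under diminishing returns, a pure MNE exists for every $N$ and every Hunt process $X$ (Theorem~\ref{thm:main}). The state may be multi-dimensional, degenerate or discontinuous, and no symmetry, differentiability or single crossing is required. The regions of a rung depend only on the data of that rung.
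\item If in addition $X$ is a scalar diffusion and single crossing holds, the equilibrium is of threshold type and best-response iteration converges to it monotonically (Theorem~\ref{thm:threshold}).
\item For smooth single-crossing data, with or without diminishing returns, ordered interior thresholds form an MNE \emph{if and only if} they solve $N$ separate systems of two equations (Theorem~\ref{thm:equations}). No side inequalities remain to be checked.
\item Diminishing returns cannot be dropped, even for one player. Proposition~\ref{pro:counter} gives a three-regime game that satisfies the single-crossing hypotheses of \cite{LL} and has no pure MNE.
\end{itemize}

Exact equilibria of nonzero-sum games with repeated interventions have mostly been obtained by verification; see \cite{ABCCV} for impulse games and \cite{ACLL} for a mixed impulse and switching game. More is known about one-shot wars of attrition. Monotone methods go back to Bensoussan and Friedman \cite{BF}, and Cattiaux and Lepeltier \cite{CL} obtained pure equilibria for Markov stopping games whose follower payoffs are supermartingales. Our rung games are of that kind, and the iteration we use follows this line of work. We give a complete proof because we need disjoint regions, optimality from every starting point, and a comparison between rungs. De Angelis, Ferrari and Moriarty \cite{DFM} construct threshold equilibria under a separation condition on the players' incentives to stop, which we do not impose. For general payoffs and a scalar diffusion, Markov equilibria exist in randomized stopping times \cite{DGM,CS} but need not exist in pure ones \cite{DGM}.

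The decomposition also has antecedents. For a single agent, Hamad\`ene and Jeanblanc \cite{HJ} study two-regime switching through the difference of the two values, and Guo and Tomecek \cite{GT} slice a singular control problem into consistent two-regime switching problems. De Angelis and Ferrari \cite{DF} connect a war of attrition with a game of singular control. Our comparison between rungs is an instance of the monotone comparative statics of supermodular games \cite{Topkis,MR}. To our knowledge, the decomposition of a nonzero-sum switching game and the resulting existence theorem are new.

\section{Problem Formulation}\label{sec:PF}

Let $X$ be a Hunt process with infinite lifetime on a locally compact, separable metric space $\D$, with its augmented filtration $(\F_t)$. Thus $X$ is strong Markov and right-continuous, and it is \emph{quasi-left-continuous}: if stopping times $\tau_n$ increase to $\tau$, then $X_{\tau_n}\to X_\tau$ a.s.\ on $\{\tau<\infty\}$. Non-exploding diffusions in $\mathbb{R}^d$, L\'evy processes and finite Markov chains are examples. Fix a discount rate $r>0$ and write
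\[
Rg(x)=\E_x\int_0^\infty e^{-rt}g(X_t)\,dt .
\]
A term containing $e^{-r\tau}$ is zero on $\{\tau=\infty\}$.

All subsets of $\D$ below are nearly Borel. For a set $S$ and a stopping time $\rho$, put
\[
\tau_S(\rho)=\inf\{t\ge\rho:X_t\in S\},\qquad \tau_S=\tau_S(0),\qquad T_S=\inf\{t>0:X_t\in S\}.
\]
A point $x$ is \emph{regular} for $S$ if $T_S=0$ $\mathbb{P}_x$-a.s.; otherwise $T_S>0$ $\mathbb{P}_x$-a.s. We use two classical facts \cite[Chapters I and II]{BG}.
\begin{itemize}
\item[(F1)] The times above are stopping times. The fine closure $\overline S$, which consists of $S$ and its regular points, is nearly Borel. Almost surely $\tau_{\overline S}(\rho)=\tau_S(\rho)$, and $X_{\tau_S(\rho)}\in\overline S$ when this time is finite.
\item[(F2)] If $\alpha>0$ and a nearly Borel $g\ge0$ has finite $\alpha$-potential, then $x\mapsto\E_x\int_0^{T_S}e^{-\alpha t}g(X_t)dt$ is a difference of finite $\alpha$-excessive functions. It is therefore nearly Borel and finely continuous, that is, a.s.\ right-continuous along paths.
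\end{itemize}
For a regular scalar diffusion, ``finely closed'' simply means closed, and every point of a set is regular for it.

The regimes are $m\in\{0,\dots,N\}$, and player $i$ earns $\pi^i_m(X_t)$ per unit time in regime $m$. For $1\le k\le N$, \emph{rung $k$} joins regimes $k-1$ and $k$. Player~1 pays $K^1_k(X_t)$ to cross it upward, and Player~2 pays $K^2_k(X_t)$ to cross it downward. Their profit increments on this rung are
\[
f^1_k=\pi^1_k-\pi^1_{k-1},\qquad f^2_k=\pi^2_{k-1}-\pi^2_k .
\]
The following assumption is in force throughout.

\begin{asp}\label{asp:standing}
\begin{enumerate}
\item The $\pi^i_m$ are Borel, $R|\pi^i_m|<\infty$ on $\D$, and $f^i_k\ge0$.
\item The $K^i_k$ are continuous and nonnegative, and $K^1_k+K^2_k>0$. Every point of $Z^i_k:=\{K^i_k=0\}$ is regular for $Z^i_k$.
\end{enumerate}
\end{asp}

The condition on $Z^i_k$ is automatic if costs are positive or if $X$ is a regular scalar diffusion.

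\subsection{Strategies and Payoffs}

The rules are those of \cite{LL}. Play starts at time $\sigma_0=0$ from a state $(x,m)$. In round $n\ge1$ each player names a stopping time $\tau^i(n)\ge\sigma_{n-1}$, which may depend on the earlier rounds. Player~1 must name $\infty$ in regime $N$, and Player~2 must do so in regime $0$. The round ends at $\sigma_n=\tau^1(n)\wedge\tau^2(n)$. The player with the earlier time then moves the regime one step in her direction. Player~1 has priority in a tie. Several rounds may end at the same instant.

A profile is \emph{admissible} if $\sigma_n\to\infty$ a.s. It then defines a right-continuous regime process $M$. If $\rho^i_{k,1}\le\rho^i_{k,2}\le\cdots$ are the times at which player $i$ crosses rung $k$, her payoff is
\begin{equation}\label{eq:payoff}
J^i_m(x)=\E_x\bigg[\int_0^\infty e^{-rt}\pi^i_{M_t}(X_t)\,dt-\sum_{k=1}^N\sum_{j\ge1}e^{-r\rho^i_{k,j}}K^i_k(X_{\rho^i_{k,j}})\bigg]\in[-\infty,\infty).
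\end{equation}

A pure stationary \emph{Markov strategy} of Player~1 is a family of sets $\mathbf A=(A_k)_{k=1}^N$: in regime $k-1$ she names $\tau_{A_k}(\sigma_{n-1})$. For Player~2 it is a family $\mathbf B=(B_k)_{k=1}^N$: in regime $k$ she names $\tau_{B_k}(\sigma_{n-1})$. By (F1) the sets may be taken finely closed.

\begin{defn}[Markov Nash Equilibrium]
The pair $(\mathbf A,\mathbf B)$ is an \emph{MNE} if, from every $(x,m)$, it is admissible and no player gains by a unilateral deviation that results in an admissible profile. Deviations need not be Markov. The equilibrium payoffs are denoted $V^i_m(x)$.
\end{defn}

\subsection{Diminishing Returns}

\begin{defn}[Diminishing Returns]\label{def:DR}
An increment and cost pair $(f,K)$ \emph{dominates} $(\tilde f,\tilde K)$ if there is a constant $c>0$ such that $\kappa:=\tilde K-cK\ge0$ and
\begin{equation}\label{eq:dom}
\E_x\bigg[\int_0^\theta e^{-rt}(\tilde f-cf)(X_t)\,dt+e^{-r\theta}\kappa(X_\theta)\bigg]\le\kappa(x)
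\end{equation}
for all $x$ and all stopping times $\theta$. The game has \emph{diminishing returns} if, for $1\le k<N$, $(f^1_k,K^1_k)$ dominates $(f^1_{k+1},K^1_{k+1})$ and $(f^2_{k+1},K^2_{k+1})$ dominates $(f^2_k,K^2_k)$.
\end{defn}

In words, each further step in a player's preferred direction is no more attractive than the one before.

\begin{example}\label{eg:concave}
If costs do not depend on $k$ and $m\mapsto\pi^i_m(x)$ is concave for each $i$ and $x$, diminishing returns hold with $c=1$ and $\kappa=0$. If $X$ is an It\^o diffusion with generator $\cL$ and $\kappa\ge0$ is $C^2$, then It\^o's formula and Fatou's lemma show that \eqref{eq:dom} follows from $\tilde f-cf+(\cL-r)\kappa\le0$.
\end{example}

\section{Constructing an Equilibrium Rung by Rung}

We first single out the strategies under which rungs do not interact. We then introduce the stopping game attached to one rung, and show that its equilibria can be assembled.

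\subsection{Nested Strategies}

\begin{defn}[Nested Profiles]
A Markov profile of finely closed sets is \emph{nested} if
\[
A_1\supset\cdots\supset A_N,\qquad B_1\subset\cdots\subset B_N,\qquad A_k\cap B_k=\emptyset\quad\text{for all }k .
\]
\end{defn}

A player with nested regions recaptures each rung at a time that her rival's moves on other rungs cannot influence.

\begin{lem}\label{lem:path}
Let Player~2 use finely closed sets $B_1\subset\cdots\subset B_N$ in an admissible profile. If the regime after round $n\ge0$ is at least $k$, then the next downward crossing of rung $k$ occurs at $\tau_{B_k}(\sigma_n)$. The symmetric statement holds for Player~1.
\end{lem}

\begin{proof}
Put $t=\tau_{B_k}(\sigma_n)$. Rung $k$ is crossed downward only when $X\in B_k$, so not before $t$. Suppose that $t<\infty$ and the crossing does not occur at $t$. By admissibility there is a last round $n'$ with $\sigma_{n'}\le t$, and the regime $j$ after it satisfies $j\ge k$. Since $X_t\in B_k\subset B_j$, we get $\sigma_{n'+1}\le\tau_{B_j}(\sigma_{n'})\le t$, a contradiction.
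\end{proof}

\subsection{Building Block: A War of Attrition}

Fix a player and a rung, and drop the indices from $f$, $K$ and $Z$. If the rival acts on the finely closed set $S$, define
\begin{align}
\C(x;\tau,S)&=\E_x\bigg[\int_0^{\tau\wedge\tau_S}e^{-rt}f(X_t)\,dt+e^{-r\tau}K(X_\tau)\ind{\tau<\tau_S}\bigg],\label{eq:cost}\\
u_S(x)&=\inf_\tau\,\C(x;\tau,S),\qquad h_S(x)=\C(x;\infty,S).\notag
\end{align}
The choices $\tau=0$ and $\tau=\infty$ give $0\le u_S\le K\wedge h_S$. Moreover $h_S\le Rf$, and $u_S=h_S=0$ on $S$. A stopping time is \emph{optimal against $S$} if it attains the infimum for every $x$. Put
\[
\Gamma(S)=\{u_S=K\},\qquad \Phi(S)=\overline{\Gamma(S)},
\]
and note that $Z\subset\Gamma(S)$.

\begin{pro}\label{pro:stop}
The function $u_S$ is nearly Borel, $\Phi(S)\setminus S=\Gamma(S)\setminus S$, and $\tau_{\Phi(S)}$ is optimal against $S$. For all stopping times $\rho\le\tau$,
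\begin{equation}\label{eq:sub}
e^{-r\rho}u_S(X_\rho)\le\E_x\bigg[\int_\rho^{\tau\wedge\tau_S(\rho)}e^{-rt}f(X_t)\,dt+e^{-r\tau}u_S(X_\tau)\ind{\tau<\tau_S(\rho)}\,\bigg|\,\F_\rho\bigg].
\end{equation}
\end{pro}

This is a version of standard optimal stopping theory. Since $S$ may be very irregular, we prove it in Appendix~\ref{ap:stop}. By the strong Markov property, $h_S$ satisfies \eqref{eq:sub} with equality.

\begin{lem}\label{lem:compare}
\begin{enumerate}
\item If $S\subset S'$, then $u_{S'}\le u_S$ and $\Phi(S')\subset\Phi(S)$.
\item If $(f,K)$ dominates $(\tilde f,\tilde K)$, then $\tilde Z\subset Z$ and $\tilde\Phi(S)\subset\Phi(S)$.
\item For each set $Y$ there is a finely closed set $\Lambda(Y)$ that contains $\Phi(S)$ for all $S\supset Y$, and such that $K$ vanishes at every point of $\Lambda(Y)$ that is regular for $Y$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Since $f,K\ge0$, the cost \eqref{eq:cost} does not increase when $\tau_S$ decreases.

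(ii) The first inclusion follows from $\tilde K\ge cK$. Applying \eqref{eq:dom} with $\theta=\tau\wedge\tau_S$ gives $\tilde\C(x;\tau,S)\le c\,\C(x;\tau,S)+\kappa(x)$. Hence $\tilde K-\tilde u_S\ge c(K-u_S)\ge0$.

(iii) Take $\Lambda(Y)=\{x:K(x)\le\E_x\int_0^{T_Y}e^{-rt}f(X_t)dt\}$. It is finely closed by (F2). It contains $\Gamma(S)$ because $u_S\le h_S$ and $\tau_S\le T_Y$.
\end{proof}

\begin{defn}[Rung Equilibrium]
An \emph{equilibrium of rung $k$} is a pair $(A,B)$ of disjoint finely closed sets such that $\tau_A$ is optimal against $B$ for $(f^1_k,K^1_k)$, and $\tau_B$ is optimal against $A$ for $(f^2_k,K^2_k)$.
\end{defn}

\subsection{Verification Theorem}

\begin{thm}\label{thm:verify}
Let $(\mathbf A,\mathbf B)$ be nested.
\begin{enumerate}
\item If the profile is admissible and each $\tau_{A_k}$ is optimal against $B_k$ for $(f^1_k,K^1_k)$, then $\mathbf A$ is a best response to $\mathbf B$ from every $(x,m)$. The symmetric statement holds for Player~2.
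\item If $(A_k,B_k)$ is an equilibrium of rung $k$ for every $k$, then the profile is admissible and is an MNE.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{ap:verify}. It compares the switching times of a deviation with those of the candidate directly, so no regularity of value functions is needed.

\section{Sequential Approach to Existence}

\subsection{Existence by Best-response Iteration}

On each rung define
\begin{equation}\label{eq:iter}
A^0_k=Z^1_k,\qquad B^n_k=\Phi^2_k(A^n_k),\qquad A^{n+1}_k=\Phi^1_k(B^n_k),
\end{equation}
and set
\[
A^*_k=\overline{\textstyle\bigcup_nA^n_k},\qquad B^*_k=\textstyle\bigcap_nB^n_k .
\]

\begin{pro}\label{pro:rung}
The sets $A^n_k$ increase in $n$, the sets $B^n_k$ decrease in $n$, and $A^n_k\cap B^n_k=\emptyset$. The limit $(A^*_k,B^*_k)$ is an equilibrium of rung $k$.
\end{pro}

The proof is in Appendix~\ref{ap:rung}. We can now prove the main result.

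\begin{thm}[Existence]\label{thm:main}
Let $X$ be a Hunt process as in Section~\ref{sec:PF} and let $N\ge1$. If Assumption~\ref{asp:standing} holds and the game has diminishing returns, then $(\mathbf A^*,\mathbf B^*)$ is a nested MNE in pure stationary strategies. The regions $(A^*_k,B^*_k)$ depend only on $X$, $r$ and $(f^1_k,K^1_k,f^2_k,K^2_k)$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:compare}(ii), $A^0_{k+1}\subset A^0_k$. If $A^n_{k+1}\subset A^n_k$, then parts (i) and (ii) of that lemma give
\begin{align*}
B^n_k&=\Phi^2_k(A^n_k)\subset\Phi^2_k(A^n_{k+1})\subset\Phi^2_{k+1}(A^n_{k+1})=B^n_{k+1},\\
A^{n+1}_{k+1}&=\Phi^1_{k+1}(B^n_{k+1})\subset\Phi^1_{k+1}(B^n_k)\subset\Phi^1_k(B^n_k)=A^{n+1}_k .
\end{align*}
These inclusions hold for all $n$ by induction, and they pass to the limit. By Proposition~\ref{pro:rung}, $(\mathbf A^*,\mathbf B^*)$ is a nested profile of rung equilibria, so Theorem~\ref{thm:verify}(ii) applies. The last claim is clear from \eqref{eq:iter}.
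\end{proof}

\begin{remark}\label{rem:statics}
Adding regimes at either end of the ladder leaves all existing regions unchanged. The induction above also shows that raising $f^1_k$ can only enlarge $A^*_k$ and shrink $B^*_k$. It affects no other rung. The resulting profile is an MNE as long as the assumptions of the theorem persist.
\end{remark}

\subsection{Threshold-type Equilibria}

For the rest of the paper $X$ is a regular diffusion $dX_t=\mu(X_t)dt+\sigma(X_t)dW_t$ on $\D=(\dl,\du)$, with continuous coefficients, $\sigma>0$, natural boundaries and generator $\cL$. Let $F$ and $G$ be the increasing and decreasing positive solutions of $\cL u=ru$. Then $\E_xe^{-rT_z}$ equals $F(x)/F(z)$ for $x\le z$ and $G(x)/G(z)$ for $x\ge z$, and $F(\dl+)=G(\du-)=0$.

A region is of \emph{threshold type} if it is $\{x\in\D:x\ge a\}$ for Player~1, or $\{x\in\D:x\le b\}$ for Player~2, where $a,b\in[\dl,\du]$. The net gain from a switch that is never reversed is
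\[
H^i_k=Rf^i_k-K^i_k .
\]
Call $H$ \emph{superharmonic} on an open interval $I$ if $\E_y[e^{-r\theta}H(X_\theta)]\le H(y)$ whenever $p,q\in\D$, $y\in(p,q)\subset I$, and $\theta$ is the exit time from $(p,q)$. Call it \emph{strictly subharmonic} if ``$>$'' always holds instead.

\begin{asp}[Single Crossing]\label{asp:SC}
For each $k$:
\begin{enumerate}
\item There are $\hat x^1_k,\hat x^2_k\in[\dl,\du]$ such that $H^1_k$ is strictly subharmonic below $\hat x^1_k$ and superharmonic above it, while $H^2_k$ is superharmonic below $\hat x^2_k$ and strictly subharmonic above it.
\item $\liminf_{x\uparrow\du}K^1_k(x)/F(x)=0$ and $\liminf_{x\downarrow\dl}K^2_k(x)/G(x)=0$.
\item $Z^1_k$ and $Z^2_k$ are of threshold type (for instance, empty).
\end{enumerate}
\end{asp}

\begin{thm}\label{thm:threshold}
Suppose that Assumption~\ref{asp:SC} and diminishing returns hold. Then all regions in \eqref{eq:iter}, and those of the MNE $(\mathbf A^*,\mathbf B^*)$, are of threshold type. The thresholds satisfy $a^n_k\downarrow a^*_k$ and $b^n_k\downarrow b^*_k$. In the full switching game, $\mathbf B^n$ is a best response to $\mathbf A^n$, and $\mathbf A^{n+1}$ is a best response to $\mathbf B^n$.
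\end{thm}

See Appendix~\ref{ap:threshold} for the proof. With positive costs $A^0_k=\emptyset$, so $\mathbf B^0$ is the monopoly strategy of Player~2. In that case \eqref{eq:iter} is the t\^atonnement of \cite[Section~4.1]{LL} carried out with exact best responses, and the theorem proves its convergence.

\subsection{Decoupled Threshold Equations}

\begin{asp}[Smooth Single Crossing]\label{asp:smooth}
Costs are positive and $H^i_k\in C^2(\D)$. Put $g^i_k=-(\cL-r)H^i_k$. There are $\hat x^1_k,\hat x^2_k\in\D$ such that $g^1_k$ is negative below $\hat x^1_k$ and positive above it, while $g^2_k$ is positive below $\hat x^2_k$ and negative above it. Finally, $H^1_k/F\to0$ at $\du$ and $H^2_k/G\to0$ at $\dl$.
\end{asp}

For positive costs, this is implied by the hypothesis $H^1_k\in\mathcal H_{\rm inc}$, $H^2_k\in\mathcal H_{\rm dec}$ of the verification theorem in \cite{LL}. It implies Assumption~\ref{asp:SC}. Indeed, part (i) follows from Dynkin's formula. For part (ii),
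\[
Rf^1_k(z)\,\frac{F(x)}{F(z)}=\E_x\int_{T_z}^\infty e^{-rt}f^1_k(X_t)\,dt\longrightarrow0\qquad\text{as }z\uparrow\du,
\]
so $K^1_k/F\to0$ at $\du$. Likewise $K^2_k/G\to0$ at $\dl$. Define
\[
\Psi(x,y)=\frac{2\,|F(y)G(x)-F(x)G(y)|}{\sigma^2(y)\,\big(F'(y)G(y)-F(y)G'(y)\big)} .
\]

\begin{thm}\label{thm:equations}
Suppose that Assumption~\ref{asp:smooth} holds.
\begin{enumerate}
\item Let $a_1\le\dots\le a_N$ and $b_1\le\dots\le b_N$ be points of $\D$ with $b_k<a_k$. These thresholds form an MNE if and only if, for every $k$,
\begin{equation}\label{eq:system}
K^1_k(b_k)=\int_{b_k}^{a_k}\Psi(b_k,y)\,g^1_k(y)\,dy,\qquad
K^2_k(a_k)=\int_{b_k}^{a_k}\Psi(a_k,y)\,g^2_k(y)\,dy .
\end{equation}
\item Such a solution exists if diminishing returns hold and, for all $k$, $\liminf_{x\uparrow\du}g^1_k(x)>0$ and $\liminf_{x\downarrow\dl}g^2_k(x)>0$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:unique}
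Under Assumption~\ref{asp:smooth}, let $X$ be a Brownian motion with constant drift. Suppose that each $K^1_k$ is nonincreasing, $K^2_k$ nondecreasing, $g^1_k$ strictly increasing and $g^2_k$ strictly decreasing. Then there is at most one nested MNE with finite thresholds, and exactly one under diminishing returns.
\end{cor}

Both are proved in Appendix~\ref{ap:equations}.

\section{Case Study: Concave Profit Ladders}

We check that the two baseline models of \cite[Sections 5 and 6]{LL} are covered. Both have $r=0.1$, constant concave profit ladders and regime-independent costs. They have diminishing returns by Example~\ref{eg:concave}.

\subsection{Ornstein--Uhlenbeck Factor}

Here $dX_t=-0.15X_tdt+1.5\,dW_t$ and $K^1(x)=K^2(-x)=\frac12(1+e^{-x/2})$. The increments of Player~1 are $1.5,\,1.3,\,1.2,\,1.1,\,0.8,\,0.1$, and those of Player~2 are the same in reverse order. We compute
\[
g^1_k(x)=f^1_k-0.05+(0.0375\,x+0.090625)\,e^{-x/2}.
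\]
The last term increases from $-\infty$ to $0$ on $(-\infty,-29/12]$. After that it is positive, and it tends to $0$ at $+\infty$. Since $f^1_k\ge0.1$, Assumption~\ref{asp:smooth} and the conditions of Theorem~\ref{thm:equations}(ii) hold, for Player~2 by symmetry. So the seven-regime game has an MNE with finite thresholds, and best-response iteration converges to it. Note that $g^1_k(0)$ and $g^2_k(0)$ are both positive, so the separation condition of \cite{DFM} fails here.

By Theorem~\ref{thm:equations}(i), \emph{every} nested MNE with finite thresholds remains an MNE when outer regimes are deleted. This accounts for the identical thresholds found numerically for three, five and seven regimes in \cite[Section~5.1]{LL}. Remark~\ref{rem:statics} likewise agrees with the effect of raising the top profit rate reported in \cite[Section~5.3]{LL}, for as long as the ladder stays concave.

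\subsection{Geometric Brownian Factor}

Here $dX_t=0.08X_tdt+0.25X_tdW_t$, $K^1(x)=(10-x)^+$ and $K^2(x)=(x-2)^+$. The increments are $(f^1_1,f^1_2)=(3,2)$ and $(f^2_1,f^2_2)=(2,3)$. The costs are not $C^2$, and they vanish on the disjoint sets $[10,\infty)$ and $(0,2]$. Away from the kinks,
\[
g^1_k(x)=f^1_k+(0.02\,x-1)\ind{x<10},\qquad g^2_k(x)=f^2_k+(0.2-0.02\,x)\ind{x>2}.
\]
Each kink is convex and adds a positive atom to $g^i_k$. By the It\^o--Tanaka formula, Assumption~\ref{asp:SC} holds with $\hat x^1_k=0$ and $\hat x^2_k=10+50f^2_k$. Theorem~\ref{thm:threshold} therefore gives a threshold-type MNE.

\section{Case Study: Increasing Returns}

Without diminishing returns a player may want to move just before her rival does, and this can destroy existence. Take $N=2$, $r=1$, $dX_t=\sqrt2\,dW_t$, all costs equal to $1$, and $\pi^1_0=\pi^2_2=0$. Let
\begin{equation}\label{eq:counter}
f^1_2(x)=\tfrac32\min(x^+,1),\qquad f^1_1(x)=f^1_2(x-20),\qquad f^2_1(x)=f^2_2(x)=1-\tfrac1{20}\tanh(x+1).
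\end{equation}
Each $H^i_k$ is bounded and $C^2$, and $g^i_k=f^i_k-1$ is bounded and changes sign once. So Assumption~\ref{asp:smooth} holds, as do the conditions $H^1_k\in\mathcal H_{\rm inc}$ and $H^2_k\in\mathcal H_{\rm dec}$ of \cite{LL}. Player~2 satisfies her half of Definition~\ref{def:DR}. For Player~1 the second step is the more valuable one.

\begin{pro}\label{pro:counter}
Under the rules of Section~\ref{sec:PF}, the game \eqref{eq:counter} has no MNE in pure stationary strategies, whether or not of threshold type.
\end{pro}

The proof, in Appendix~\ref{ap:counter}, uses the priority of Player~1 in ties. The positive results above do not depend on who has priority.

\section{Conclusion}

With diminishing returns, a switching game on a ladder can be solved one rung at a time. This gives pure Markov equilibria for general state processes. For scalar diffusions with smooth single-crossing data, it also replaces the coupled threshold system by independent pairs of equations.

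Our results describe nested equilibria only. The verification theorem of \cite{LL} also allows unordered thresholds, and a non-nested equilibrium is reported numerically in \cite[Section~5.5]{LL}. We make no uniqueness claim about such equilibria. The decomposition needs the law of $X$ to be independent of the regime. We also leave open whether randomization restores equilibrium in the game \eqref{eq:counter}.

\appendix

\section{Proof of Proposition~\ref{pro:stop}}\label{ap:stop}

We use the classical penalization method \cite{BL}. Write $h=h_S$ and $\phi=h-K$. By the strong Markov property,
\begin{equation}\label{eq:reward}
\C(x;\tau,S)=h(x)-\E_x\big[e^{-r\tau}\phi(X_\tau)\ind{\tau<\tau_S}\big].
\end{equation}
Let $U_\alpha g(x)=\E_x\int_0^{\tau_S}e^{-\alpha t}g(X_t)dt$, so that $h=U_rf$. For $\lambda\in\mathbb N$ put $Q_\lambda=\lambda U_{r+\lambda}$. The resolvent identities of the killed process read
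\[
U_r=U_{r+\lambda}+Q_\lambda U_r,\qquad \lambda U_r=\sum_{j\ge1}Q_\lambda^j .
\]
Since $h$ is finite, they imply $Q_\lambda h\le h$ and $Q_\lambda^jh\to0$ as $j\to\infty$.

\emph{Step 1: the penalized problem.} Iterate the monotone map $v\mapsto Q_\lambda(v\vee\phi)$ starting from $0$. As $\phi\le h$, the iterates increase to a function $v_\lambda$ with
\[
0\le v_\lambda\le h,\qquad v_\lambda=Q_\lambda(v_\lambda\vee\phi).
\]
It lies below every $v\ge0$ that satisfies $v\ge Q_\lambda(v\vee\phi)$. Both $h$ and $v_\lambda$ vanish on $S$. By (F2) they are nearly Borel, and finely continuous off $S$.

Put $p_\lambda=(\phi-v_\lambda)^+$. Iterating $v_\lambda=Q_\lambda p_\lambda+Q_\lambda v_\lambda$ and using $Q_\lambda^jh\to0$ gives $v_\lambda=\lambda U_rp_\lambda$. Hence, for $\rho\le\tau$,
\begin{equation}\label{eq:pen}
e^{-r\rho}v_\lambda(X_\rho)=\E_x\bigg[\int_\rho^{\tau\wedge\tau_S(\rho)}\lambda e^{-rt}p_\lambda(X_t)\,dt+e^{-r\tau}v_\lambda(X_\tau)\ind{\tau<\tau_S(\rho)}\,\bigg|\,\F_\rho\bigg].
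\end{equation}

\emph{Step 2: the limit.} For $\lambda<\nu$ we have $v_\nu=U_{r+\lambda}(\nu p_\nu+\lambda v_\nu)\ge Q_\lambda(v_\nu\vee\phi)$, so $v_\lambda\le v_\nu$. Let $v=\lim v_\lambda$. Off $S$, the bound $v_\lambda\ge Q_\lambda\phi^+$, the fine continuity of $\phi$ and Fatou's lemma give $v\ge\phi$. On $S$ we have $v=0\ge\phi$. Dropping the integral in \eqref{eq:pen} and letting $\lambda\to\infty$ gives
\begin{equation}\label{eq:super}
e^{-r\rho}v(X_\rho)\ge\E_x\big[e^{-r\tau}v(X_\tau)\ind{\tau<\tau_S(\rho)}\,\big|\,\F_\rho\big].
\end{equation}
With \eqref{eq:reward}, this shows that $\C(x;\tau,S)\ge h(x)-v(x)$ for every $\tau$.

\emph{Step 3: an optimal time.} The sets $\Gamma_\lambda=\{v_\lambda\le\phi\}$ are finely closed relative to $\D\setminus S$, and they decrease to $\Gamma:=\{v=\phi\}$. Their entry times $\tau_\lambda$ increase to a stopping time $\tau_*\le\tau_\Gamma$. Before $\tau_\lambda$ we have $p_\lambda(X_t)=0$, and on $\{\tau_\lambda<\tau_S\}$ we have $X_{\tau_\lambda}\in\Gamma_\lambda$. So \eqref{eq:pen} and \eqref{eq:reward} give
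\[
\C(x;\tau_\lambda,S)\le h(x)-v_\lambda(x).
\]
On $\{\tau_*<\tau_S\}$, quasi-left-continuity gives $K(X_{\tau_\lambda})\to K(X_{\tau_*})$. Fatou's lemma in \eqref{eq:cost} now yields $\C(x;\tau_*,S)\le h(x)-v(x)$. Thus $\tau_*$ is optimal, $u_S=h-v$ and $\Gamma=\Gamma(S)$. In particular $u_S$ is nearly Borel, $\Phi(S)\setminus S=\Gamma(S)\setminus S$, and \eqref{eq:sub} follows from \eqref{eq:super}.

Finally,
\[
v(x)=\E_x\big[e^{-r\tau_*}\phi(X_{\tau_*})\ind{\tau_*<\tau_S}\big]\le\E_x\big[e^{-r\tau_*}v(X_{\tau_*})\ind{\tau_*<\tau_S}\big]\le v(x),
\]
so $X_{\tau_*}\in\Gamma$ on $\{\tau_*<\tau_S\}$. Hence $\tau_\Gamma\wedge\tau_S=\tau_*\wedge\tau_S$, and $\tau_{\Phi(S)}=\tau_\Gamma$ is optimal. \qed

\section{Proof of Theorem~\ref{thm:verify}}\label{ap:verify}

\emph{Part (i), Step 1: reduction to one rung.} Fix $(x,m)$ and an admissible deviation of Player~1. Since $\pi^1_{M_t}=\pi^1_0+\sum_kf^1_k\ind{M_t\ge k}$, her payoff is $R\pi^1_0(x)$ plus the sum over $k$ of
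\begin{equation}\label{eq:rungpay}
\E_x\bigg[\int_0^\infty e^{-rt}f^1_k(X_t)\ind{M_t\ge k}\,dt-\sum_{j\ge1}e^{-r\rho^1_{k,j}}K^1_k(X_{\rho^1_{k,j}})\bigg].
\end{equation}
We show that $\mathbf A$ maximizes each of these terms. Fix $k$, drop the indices, and write $h=h_B$, $u=u_B$ and $v=h-u\ge0$. Then $v\ge h-K$. Equality holds on $A$, because from $x\in A$ the optimal time is $\tau_A=0<\tau_B$.

Let $\beta_0=\tau_B$ if $m\ge k$ and $\beta_0=0$ otherwise. Put $\beta_j=\tau_B(\rho_j)$ for $j\ge1$. By Lemma~\ref{lem:path}, $\rho_j\ge\beta_{j-1}$, and $M_t\ge k$ exactly on $[0,\beta_0)\cup\bigcup_j[\rho_j,\beta_j)$. The integral over $[0,\beta_0)$ does not depend on her strategy. By the strong Markov property, the rest of \eqref{eq:rungpay} is
\begin{equation}\label{eq:dev}
\E_x\sum_je^{-r\rho_j}h(X_{\rho_j})-\E_x\sum_je^{-r\rho_j}K(X_{\rho_j})\le\E_x\sum_je^{-r\rho_j}v(X_{\rho_j}).
\end{equation}
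The first expectation is at most $Rf(x)$, so the difference is well defined.

Under $\mathbf A$, Lemma~\ref{lem:path} shows that the upward and downward crossing times are
\begin{equation}\label{eq:relay}
\alpha_l=\tau_A(\gamma_{l-1}),\qquad\gamma_l=\tau_B(\alpha_l),\qquad l\ge1,
\end{equation}
where $\gamma_0=\beta_0$. They tend to $\infty$. With $\alpha_l$ in place of $\rho_j$, \eqref{eq:dev} is an equality. It remains to prove that
\begin{equation}\label{eq:goal}
\E_x\sum_je^{-r\rho_j}v(X_{\rho_j})\le\E_x\sum_le^{-r\alpha_l}v(X_{\alpha_l}).
\end{equation}

\emph{Step 2: delaying each switch until $A$.} Optimality of $\tau_A$ and \eqref{eq:reward} give
\[
v(y)=\E_y\big[e^{-r\tau_A}v(X_{\tau_A})\ind{\tau_A<\tau_B}\big]\qquad\text{for all }y.
\]
Let $\theta_j=\tau_A(\rho_j)$ if this time is less than $\beta_j$, and $\theta_j=\infty$ otherwise. By the strong Markov property, the left side of \eqref{eq:goal} equals $\E_x\sum_je^{-r\theta_j}v(X_{\theta_j})$.

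\emph{Step 3: matching.} Every finite $\theta_j$ satisfies $\theta_j\ge\gamma_0$ and $X_{\theta_j}\in A$. Since $X\notin A$ on each interval $[\gamma_{l-1},\alpha_l)$, it lies in some $[\alpha_l,\gamma_l)$. Each of these intervals contains at most one $\theta_j$. Indeed, if $j<j'$ and both times are finite, then $\theta_j<\beta_j\le\theta_{j'}$ and $X_{\beta_j}\in B$, whereas $X\notin B$ on $[\alpha_l,\gamma_l)$.

Let $\eta_l=\inf\{\theta_j:\theta_j\ge\alpha_l\}$, which is a stopping time. Then
\[
\sum_je^{-r\theta_j}v(X_{\theta_j})=\sum_le^{-r\eta_l}v(X_{\eta_l})\ind{\eta_l<\tau_B(\alpha_l)}.
\]
Applying \eqref{eq:super} to each pair $\alpha_l\le\eta_l$ proves \eqref{eq:goal}. The priority rule was not used, so the same argument applies to Player~2.

\emph{Part (ii).} By (i), only admissibility needs proof. Suppose infinitely many switches occur in finite time. Then some rung is crossed infinitely often in alternating directions. For that rung, the times \eqref{eq:relay} started from $\gamma_0=0$ have a finite limit $\zeta$. So it suffices to show that $\zeta=\infty$ a.s.\ for each rung.

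On $A$ we have $K^1=u^1_B\le h^1_B$. Hence
\[
\E_x\sum_le^{-r\alpha_l}K^1(X_{\alpha_l})\le\E_x\sum_l\int_{\alpha_l}^{\gamma_l}e^{-rt}f^1(X_t)\,dt\le Rf^1(x)<\infty .
\]
Likewise $\E_x\sum_{l\ge1}e^{-r\gamma_l}K^2(X_{\gamma_l})<\infty$. On $\{\zeta<\infty\}$, quasi-left-continuity gives
\[
K^1(X_{\alpha_l})+K^2(X_{\gamma_l})\to(K^1+K^2)(X_\zeta)>0,
\]
so one of the two series diverges. This event is therefore null. \qed

\section{Proof of Proposition~\ref{pro:rung}}\label{ap:rung}

Drop the index $k$ and write $A=A^*$ and $B=B^*$. We have $A^0=Z^1\subset A^1$. By Lemma~\ref{lem:compare}(i) and induction, $A^n$ increases and $B^n$ decreases. Also $Z^1\subset A^n$ and $Z^2\subset B^n$ for all $n$, and $Z^1\cap Z^2=\emptyset$.

Each $A^n$ with $n\ge1$ lies in the finely closed set $\Lambda^1(Z^2)$ of Lemma~\ref{lem:compare}(iii), and hence so does $A$. A point of $Z^2$ is regular for $Z^2$ and has $K^1>0$, so it lies outside $\Lambda^1(Z^2)$. Therefore
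\begin{equation}\label{eq:AZ}
A\cap Z^2=\emptyset .
\end{equation}

\emph{Step 1: $A^n\cap B^n=\emptyset$.} Suppose $y\in A^n\cap B^n$. We claim that $y$ is regular for $A^n$. This is clear if $y\in Z^1$. Otherwise $n\ge1$ and $y\in B^{n-1}$, so $u^1_{B^{n-1}}(y)=0<K^1(y)$. Then $y$ belongs to the fine closure $A^n$ of $\Gamma^1(B^{n-1})$ but not to that set itself, which proves the claim.

Since $y\in\Phi^2(A^n)\subset\Lambda^2(A^n)$, Lemma~\ref{lem:compare}(iii) gives $K^2(y)=0$. This contradicts \eqref{eq:AZ}. It now follows from Proposition~\ref{pro:stop} that
\begin{equation}\label{eq:Bn}
B^n=\{u^2_{A^n}=K^2\}.
\end{equation}

\emph{Step 2: $\tau_B$ is optimal against $A$.} By (F1), $\tau_{A^n}\downarrow\tau_A$. Given $\tau$, let $\tau'=\tau$ on $\{\tau<\tau_A\}$ and $\tau'=\infty$ elsewhere. By dominated convergence, $\C^2(x;\tau',A^n)\to\C^2(x;\tau,A)$. Together with Lemma~\ref{lem:compare}(i), this gives $u^2_{A^n}\downarrow u^2_A$.

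By \eqref{eq:Bn}, the finely closed set $B$ equals $\Gamma^2(A)$. So $\tau_B$ is optimal against $A$. Since $u^2_A=0$ on $A$, we also have $A\cap B\subset A\cap Z^2=\emptyset$.

\emph{Step 3: $\tau_{B^n}\uparrow\tau_B$.} Let $\beta_n=\tau_{B^n}$ and $\beta=\lim\beta_n\le\tau_B$. Fix $j$ and put $u=u^2_{A^j}$. For $n\ge j$ we have $u(X_{\beta_n})=K^2(X_{\beta_n})$ on $\{\beta_n<\infty\}$, by \eqref{eq:Bn}. As $f^2,u\ge0$, inequality \eqref{eq:sub} gives
\[
\E_x\big[e^{-r\beta_n}K^2(X_{\beta_n})\big]\le\E_x\int_{\beta_n}^\beta e^{-rt}f^2(X_t)\,dt+\E_x\big[e^{-r\beta}u(X_\beta)\big].
\]
The integral term tends to $0$. By quasi-left-continuity and Fatou's lemma,
\[
\E_x\big[e^{-r\beta}K^2(X_\beta)\big]\le\E_x\big[e^{-r\beta}u(X_\beta)\big]\le Rf^2(x)<\infty .
\]
Since $u\le K^2$, this forces $X_\beta\in B^j$ on $\{\beta<\infty\}$. As $j$ was arbitrary, $\beta=\tau_B$.

\emph{Step 4: $\tau_A$ is optimal against $B$.} On $\{\tau_A<\tau_B\}$, Step~3 shows that $\tau_{A^{n+1}}<\tau_{B^n}$ for large $n$. There we also have $K^1(X_{\tau_{A^{n+1}}})\to K^1(X_{\tau_A})$, by right-continuity. Fatou's lemma, Proposition~\ref{pro:stop} and the inclusion $B\subset B^n$ give
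\[
\C^1(x;\tau_A,B)\le\liminf_n\C^1(x;\tau_{A^{n+1}},B^n)=\liminf_nu^1_{B^n}(x)\le u^1_B(x).
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:threshold}}\label{ap:threshold}

Consider Player~1 on one rung, and drop the indices. Let $S=\{x\le b\}$ be disjoint from $Z^1$. Every point of $S$ is regular for $S$, so Lemma~\ref{lem:compare}(iii) gives $\Phi(S)\cap S=\emptyset$. Hence $\Gamma:=\Gamma(S)=\Phi(S)$ is closed and lies above $S$. We claim that $\Gamma=\{x\ge a\}$ for some $a\ge\hat x$.

If $\theta$ is the exit time from an interval around $y$ with compact closure in $\D\setminus S$, then
\begin{equation}\label{eq:exit}
\C(y;\theta,S)-K(y)=H(y)-\E_y\big[e^{-r\theta}H(X_\theta)\big].
\end{equation}
For $b<y<\hat x$ and a small interval this is negative. So $\Gamma\subset\{x\ge\hat x\}$.

If the claim fails, then $\D\setminus\Gamma$ has a component $(p,q)$ with $p\in\Gamma$, and so $p\ge\hat x$. Take $y\in(p,q)$ and $z\in(y,q]\cap\D$, and let $\theta_z$ be the exit time from $(p,z)$. By \eqref{eq:exit} and superharmonicity, $K(y)\le\C(y;\theta_z,S)$.

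If $q<\du$, choose $z=q$. Then $\theta_z=\tau_\Gamma$ is optimal, so $K(y)\le u_S(y)$. If $q=\du$, then $\theta_z=\tau_\Gamma\wedge T_z$, so
\[
K(y)\le u_S(y)+K(z)F(y)/F(z).
\]
Assumption~\ref{asp:SC}(ii) again gives $K(y)\le u_S(y)$. In both cases $y\in\Gamma$, a contradiction. This proves the claim, and the symmetric claim holds for Player~2.

The set $A^0$ is of threshold type. By Proposition~\ref{pro:rung}, $B^n$ is disjoint from $Z^1\subset A^n$, and $A^n$ is disjoint from $Z^2\subset B^n$. By induction, all iterates are of threshold type and $A^{n+1}\cap B^n=\emptyset$. The statements about $A^*$, $B^*$ and the convergence of thresholds follow from monotonicity in $n$.

By the proof of Theorem~\ref{thm:main}, the profiles $(\mathbf A^n,\mathbf B^n)$ and $(\mathbf A^{n+1},\mathbf B^n)$ are nested. They are admissible, since a continuous path alternates between disjoint closed sets only finitely often in finite time. Proposition~\ref{pro:stop} and Theorem~\ref{thm:verify}(i) give the best-response statements. \qed

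\section{Proofs of Theorem~\ref{thm:equations} and Corollary~\ref{cor:unique}}\label{ap:equations}

We treat Player~1; the arguments for Player~2 are mirror images. On one rung let $A=[a,\du)$ and $B=(\dl,b]$, where $b<a$ lie in $\D$. Put $\bar u=\C(\,\cdot\,;\tau_A,B)$ and $w=K-\bar u$. Then $w=0$ on $A$. For $x\in[b,a]$, with $\theta$ the exit time from $(b,a)$,
\[
w(x)=-H(x)+\E_x\big[e^{-r\theta}\big(H(X_\theta)+K(b)\ind{X_\theta=b}\big)\big].
\]
So $w\in C^2[b,a]$, $(\cL-r)w=g$ there, and $w(b)=K(b)$. Variation of constants gives
\begin{equation}\label{eq:voc}
w(x)=\int_x^a\Psi(x,y)g(y)\,dy-\tfrac12\sigma^2(a)\Psi(x,a)\,w'(a-),\qquad x\in[b,a].
\end{equation}
Taking $x=b$ shows that the first equation of \eqref{eq:system} is equivalent to $w'(a-)=0$.

\emph{Sufficiency in (i).} Suppose $w'(a-)=0$. Since $w(b)>0$, \eqref{eq:voc} gives $a>\hat x$, and $w>0$ on $[\hat x\vee b,a)$. If $b<\hat x$, then $w$ is superharmonic on $(b,\hat x)$ with positive boundary values, so it is positive there too. Hence $\bar u\le K$ on $\D$, with equality exactly on $A$.

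On $[b,\du)$ the function $\bar u-Rf=-H-w$ is $C^1$ and piecewise $C^2$. Away from $a$ it satisfies $(\cL-r)(\bar u-Rf)=g\ind{x>a}\ge0$. Let $b<x<z$, let $\tau$ be any stopping time, and put $\vartheta=\tau\wedge T_b\wedge T_z$. It\^o's formula gives
\[
\bar u(x)\le\E_x\bigg[\int_0^\vartheta e^{-rt}f(X_t)\,dt+e^{-r\vartheta}\bar u(X_\vartheta)\bigg]\le\C(x;\tau,B)+K(z)\frac{F(x)}{F(z)}.
\]
Letting $z\uparrow\du$ shows that $\bar u=u_B$. So $\tau_A$ is optimal against $B$, and $\Phi(B)=A$. Theorem~\ref{thm:verify}(ii) now applies.

\emph{Necessity in (i).} Let the thresholds form an MNE. The payoffs are finite, since a player may choose never to switch. By Lemma~\ref{lem:path}, each rung is crossed at the times \eqref{eq:relay}. The plays started in regimes $l$ and $l-1$ therefore differ only on rung $l$, and only until $\tau_{A_l}\wedge\tau_{B_l}$. By \eqref{eq:rungpay},
\begin{equation}\label{eq:diff}
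V^1_l-V^1_{l-1}=\bar u_l=K^1_l-w_l .
\end{equation}
In regime $l-1$ near $a_l$, Player~1 may switch at once and then resume her strategy. So $w_l\ge0$ near $a_l$, which gives $w_l'(a_l-)\le0$.

Fix $k$, put $a=a_k$, and let $j$ be the largest index with $a_j=a$. Summing \eqref{eq:diff} gives
\[
\chi:=V^1_{k-1}-R\pi^1_{k-1}=(V^1_j-R\pi^1_j)+\sum_{l=k}^j(H^1_l+w_l).
\]
Nobody moves near $a$ in regime $j$, so $V^1_j-R\pi^1_j$ is locally a linear combination of $F$ and $G$. Thus $\chi$ is continuous near $a$ and $C^2$ on each side of $a$. Its derivative jumps there by
\[
\delta=-\sum_{l=k}^jw_l'(a-)\ge0.
\]
Player~2 does not move near $a$ in regime $k-1$. So Player~1 may wait until the exit time $\theta_\varepsilon$ from $(a-\varepsilon,a+\varepsilon)$ and then resume. This gives
\[
\chi(a)\ge\E_a\big[e^{-r\theta_\varepsilon}\chi(X_{\theta_\varepsilon})\big]=\chi(a)+\tfrac12\delta\varepsilon+o(\varepsilon).
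\]
Hence $\delta=0$, and in particular $w_k'(a_k-)=0$.

\emph{Part (ii).} By Theorem~\ref{thm:threshold} and part (i), it suffices to show that $a^*,b^*\in\D$ on each rung. Appendix~\ref{ap:threshold} gives $a^*\ge\hat x^1>\dl$ and $b^*\le\hat x^2<\du$.

Suppose $a^*=\du$. Then never stopping is optimal against $B^*$, so $h_{B^*}\le K$. Above $b^*$ we have $h_{B^*}-K=H-cG$ for a constant $c$. Choose $p\in\D$ and $\varepsilon>0$ with $g\ge\varepsilon$ on $[p,\du)$. Apply Dynkin's formula on $(p,z)$ and let $z\uparrow\du$, using $H/F\to0$. For $x>p$ this gives
\[
H(x)\ge\frac\varepsilon r\Big(1-\frac{G(x)}{G(p)}\Big)+H(p)\frac{G(x)}{G(p)}.
\]
Since $G(\du-)=0$, we get $H-cG>0$ near $\du$, a contradiction. Likewise $b^*>\dl$. \qed

\emph{Proof of Corollary~\ref{cor:unique}.} Here $\Psi(x,y)=\Psi(0,y-x)$. With $\ell=a-b$, the system \eqref{eq:system} becomes
\[
K^1(b)=\int_0^\ell\Psi(0,t)\,g^1(b+t)\,dt,\qquad K^2(a)=\int_0^\ell\Psi(0,-t)\,g^2(a-t)\,dt .
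\]
Each right side is strictly increasing in $\ell$ once it is positive. In particular $b$ determines $\ell$.

Suppose $(a,b)$ and $(a',b')$ are solutions with $b<b'$. The first equation and the monotonicity of $K^1$ and $g^1$ give $\ell'<\ell$. The sufficiency proof showed that $\Phi^1((\dl,b])=[a,\du)$ for each solution, so Lemma~\ref{lem:compare}(i) gives $a\le a'$. The second equation then gives $\ell'\ge\ell$, a contradiction. Uniqueness now follows from Theorem~\ref{thm:equations}(i), and existence from Theorem~\ref{thm:equations}(ii). \qed

\section{Proof of Proposition~\ref{pro:counter}}\label{ap:counter}

Suppose $(\mathbf A,\mathbf B)$ is an MNE, with all four sets closed. The payoffs are bounded above. They are nonnegative, because a player may choose never to switch. Here $\E_xe^{-T_y}=e^{-|x-y|}$ and $Rg(x)=\frac12\int e^{-|x-y|}g(y)dy$, so
\[
Rf^1_2(x)\le\tfrac34e^{x}\quad(x\le0),\qquad Rf^1_1(x)\le\tfrac34e^{x-20}\quad(x\le20).
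\]
A player who takes a rung at time $\rho$ and holds it until $\beta$ pays $e^{-\rho}\ge\int_\rho^\beta e^{-t}dt$. Her net gain from that spell is thus at most $\int_\rho^\beta e^{-t}(f^i_k(X_t)-1)dt$. It follows that
\begin{equation}\label{eq:bounds}
V^1_1(x)\le Rf^1_1(x)+\tfrac12\,\E_xe^{-\tau_{A_2}},\qquad V^2_2(x)\le\tfrac1{10}.
\end{equation}

\emph{Step 1: $A_2\subset(0,\infty)$ and $A_1\subset(19,\infty)$.} On $A_k$ we have $0\le V^1_{k-1}=V^1_k-1$, by the priority of Player~1. But $V^1_2\le R(f^1_1+f^1_2)<1$ on $(-\infty,0]$, and $V^1_1\le\frac34e^{-1}+\frac12<1$ on $(-\infty,19]$.

Put $a=\inf A_2\in(0,\infty]$ and $I=(-1,a\wedge19)$. Player~1 does not move on $I$ in any regime, and $f^2_k<1$ on $I$.

\emph{Step 2: $B_1$ and $B_2$ do not meet $I$.} Suppose $x\in B_1\cap I$. Let $\theta$ be the exit time from an interval around $x$ with closure in $I$. Nobody moves on $I$ in regime $0$. So, starting in regime $1$, Player~2 gains
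\[
\E_x\int_0^\theta e^{-t}\big(1-f^2_1(X_t)\big)\,dt>0
\]
by postponing her switch until $\theta$ and then resuming. This is impossible. Hence nobody moves on $I$ in regime $1$, and the same argument gives $B_2\cap I=\emptyset$.

\emph{Step 3: $a<10$.} Suppose $a\ge10$. Then \eqref{eq:bounds} gives $V^1_1(5)\le\frac34e^{-15}+\frac12e^{-5}<0.01$. Let Player~1 instead switch at once from $(x,m)=(5,1)$, and never again. By Step~2, regime $2$ lasts at least until $X$ leaves $(1,10)$. She therefore earns at least
\[
-1+\tfrac32\big(1-e^{-4}-e^{-5}\big)>0.4,
\]
a contradiction.

\emph{Step 4: Player~2 gains by preempting.} Nobody moves on $I=(-1,a)$ in regime $1$, and $V^2_1$ is bounded. So $V^2_1(x)\to V^2_1(a)$ as $x\uparrow a$. Since $a\in A_2$ and Player~1 has priority, $V^2_1(a)=V^2_2(a)\le\frac1{10}$.

Now let Player~2 switch at once from $(x,1)$ with $x\in I$, and never again. Regime $0$ lasts at least until $T_{19}$, and $\pi^2_0>1.9$. She earns at least $-1+1.9(1-e^{-9})>0.8$. For $x$ close to $a$ this exceeds $V^2_1(x)$, which is the final contradiction. \qed

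\end{document}
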